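\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\midd}{\mathrel{\Vert}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Be}{\mathrm{B}}

\title{Self-Improving Hellinger Bounds on the Kullback--Leibler Divergence and the Bernstein Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{k2026} proved that the Hellinger distance dominates the Bernstein ``norm'' of a log-likelihood ratio, the Kullback--Leibler variation, and the Kullback--Leibler divergence exactly under three successively weaker moment conditions.
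We show that no moment needs to be assumed on a convex model.
There, all three bounds are equivalent to a uniform improvement, however small, of Markov's inequality for the likelihood ratio at one threshold.
In particular, the weakest bound implies the strongest, and we find the exact exponent in this implication: a Kullback--Leibler multiple $\Be(\kappa,\frac12)$ yields the Bernstein bound of every order below $\kappa$, and in general not of order $\kappa$.
For arbitrary pairs of distributions, we obtain the optimal coefficients in Kaji's inequality and a criterion involving only Hellinger distances.
As an application, we characterize the convex models in which sieve maximum likelihood estimators obey a Hellinger oracle inequality.
\end{abstract}

\section{Introduction}

Rates of convergence for likelihood methods are usually stated in the Hellinger distance $h$, but their proofs pass through stronger quantities.
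The Kullback--Leibler divergence $K$ is the mean of a log-likelihood ratio, the Kullback--Leibler variations $V_k$ are its absolute moments, and the Bernstein ``norm'' controls its exponential moments.
Unless these are comparable to the Hellinger distance, the proofs lose in the rate.

Comparability is classical for bounded likelihood ratios \citep{bm1998,ggv2000}, where optimal constants for the divergence are also known \citep{sv2016}.
Sufficient conditions allowing unbounded ratios were given by \citet{ws1995}, \citet{gm2020}, and \citet{kmp2023}.
For Gaussian mixtures, \citet{jpw2023} proved $K\lesssim h^2$ directly, and \citet{lm2026} made the bound dimension-free for compactly supported mixing distributions.
\citet{s2026} found the largest divergence compatible with two $\chi^2$ constraints.

The closest work is \citet{k2026}, whose main theorem states that, for $\delta\in(0,1]$,
\begin{equation}\label{BN}\tag{BN}
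 \Bigl\|\delta\log\frac{p_0}{p}\Bigr\|_{P_0,B}^2\lesssim h(p_0,p)^2
\end{equation}
holds if and only if
\begin{equation}\label{NC}\tag{NC}
 P_0\Bigl(\Bigl[\frac{p_0}{p}\Bigr]^\delta\one\Bigl\{\frac{p_0}{p}>4\Bigr\}\Bigr)\lesssim h(p_0,p)^2,
\end{equation}
and that either one implies, for $k\geq2$,
\begin{align}
 V_k(p_0\midd p)&\lesssim h(p_0,p)^2,\label{KV}\tag{KV}\\
 K(p_0\midd p)&\lesssim h(p_0,p)^2.\label{KD}\tag{KD}
\end{align}
The last two bounds are characterized there by logarithmic tail moments.
In general, neither implication in $\eqref{BN}\Rightarrow\eqref{KV}\Rightarrow\eqref{KD}$ can be reversed.

This article strengthens that theorem in three ways.
First, for arbitrary pairs we determine the optimal coefficients in the inequality behind it, and we characterize \eqref{BN} by Hellinger distances alone.
Second, when the bounds are required for all pairs in a convex model, the power moment in \eqref{NC} can be deleted.
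For instance,
\[
 P_0(p_0/p>4)\leq 3.99\,h(p_0,p)^2
\]
already implies \eqref{BN} for some $\delta>0$, although the same inequality with $4$ in place of $3.99$ is true for all distributions.
Both implications above then reverse.
Third, we quantify the reversal.
If $K\leq Ch^2$ on a convex model, then \eqref{BN} holds for every $\delta\in(0,1)$ with $C<\Be(\delta,\frac12)$, where $\Be$ is the beta function, and this threshold is exact.
Thus $C<\pi$ suffices for half the log-likelihood ratio, and $C=\pi$ does not.

These results are analogous to the self-improvement of Muckenhoupt weights and reverse H\"older inequalities \citep{m1972,g1973}, with mixing in place of passing to subcubes.
Our starting point is an integral formula along the mixture path; formulas of this kind with a $\chi^2$ integrand appear in \citet{ns2020}.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:bounds} proves the three results.
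Section~\ref{sec:comp} relates them to earlier conditions and shows that they are sharp.
Section~\ref{sec:mle} treats maximum likelihood, and Section~\ref{sec:conc} closes with a summary.

\section{Definition}\label{sec:def}

Capital letters denote probability measures and lowercase letters their densities with respect to a $\sigma$-finite measure; $Pf$ stands for $\int f\,dP$.
A \emph{model} $\cP$ is a set of densities containing at least two distinct distributions.
A condition \emph{holds on $\cP$} if it holds for all $p_0,p\in\cP$ with the same constants.

\begin{defn}[Discrepancy measures]
Let $L=\log(p_0/p)$, with $L=\infty$ where $p=0<p_0$. Set
\begin{gather*}
 h(p_0,p)^2=\int(\sqrt{p_0}-\sqrt p)^2,\qquad K(p_0\midd p)=P_0L,\qquad V_k(p_0\midd p)=P_0|L|^k,\\
 \|f\|_{P_0,B}^2=2P_0(e^{|f|}-1-|f|),\qquad
 D_\delta(p_0\midd p)=\frac{P_0e^{\delta L}-1}{\delta(1+\delta)},\qquad D_0=K.
\end{gather*}
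We omit the arguments when they are $(p_0,p)$, and write $T_\delta$ for the left side of \eqref{NC}.
\end{defn}

\begin{defn}[Hellinger profile]
For $t\in[0,1]$, let $q_t=(1-t)p+tp_0$.
The \emph{profile} of $(p_0,p)$ is $H(t)=h(q_t,p)^2$.
\end{defn}

The profile is continuous and convex, with $H(0)=0$ and $H(1)=h^2$.
Hence $H(t)/t$ is nondecreasing and $H(t)\leq th^2$.
The profile of $(q_s,p)$ is $t\mapsto H(st)$.
For $\lambda>1$, Markov's inequality takes the form
\begin{equation}\label{markov}
 (1-\lambda^{-1/2})^2P_0(p_0/p>\lambda)\leq\int_{\{p_0>\lambda p\}}(\sqrt{p_0}-\sqrt p)^2\leq h^2.
\end{equation}
From \citet[Theorem 1 and its proof]{k2026} we use only the inequalities
\begin{equation}\label{kaji}
 K\leq3h^2+\delta^{-1}T_\delta,\qquad y^k\leq\Gamma(k+1)(e^y-1-y),
\end{equation}
valid for $\delta\in(0,1]$, $y\geq0$, and real $k\geq2$.
Comparing power series also gives
\begin{equation}\label{series}
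 e^y-1-y\leq2(e^{y/2}-1)^2\qquad(y\geq0).
\end{equation}

\section{The Hellinger Bounds}\label{sec:bounds}

\subsection{Arbitrary Pairs}

The inequality of \citet[Theorem 1]{k2026} reads
\[
 (1-4^{-\delta})^2T_\delta\leq\|\delta L\|_{P_0,B}^2\leq18\delta h^2+2T_\delta.
\]
We begin with its optimal form and with the \emph{Hellinger integral condition}
\begin{equation}\label{HI}\tag{HI}
 \int_0^1\frac{H(t)}{t^{2+\delta}}\,dt\lesssim h^2.
\end{equation}

\begin{thm}[Arbitrary pairs; $\eqref{HI}\Leftrightarrow\eqref{BN}$]\label{thm:pair}
Let $P_0$ and $P$ be any probability measures.
\begin{enumerate}[(i)]
\item For $\delta\in(0,1]$ and $\alpha_\delta=4^\delta-1-\delta\log4$,
\[
 2\cdot4^{-\delta}\alpha_\delta T_\delta\leq\|\delta L\|_{P_0,B}^2\leq8\alpha_\delta h^2+2T_\delta.
\]
All three coefficients are optimal, and $4\delta^2\leq8\alpha_\delta<13\delta^2$.
\item For $\delta\in[0,1)$,
\[
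 D_\delta=c_\delta\int_0^1\frac{H(t)}{t^{2+\delta}}(1-t)^{\delta-1/2}\,dt,\qquad
 c_\delta=\frac{\sqrt\pi}{\Gamma(1-\delta)\Gamma(\delta+\frac12)}.
\]
\item For $\delta\in(0,1]$ and $K<\infty$, there is $R\in[0,4\delta^3h^2]$ such that
\[
 \|\delta L\|_{P_0,B}^2-R=2P_0(e^{\delta L}-1-\delta L)=2\delta[(1+\delta)D_\delta-K].
\]
\end{enumerate}
Consequently, on any family of pairs and for $\delta\in(0,1)$, the conditions \eqref{BN}, \eqref{NC}, \eqref{HI}, and $D_\delta\lesssim h^2$ are equivalent.
Also, \eqref{KD} is equivalent to \eqref{HI} with $\delta=0$.
\end{thm}

\begin{proof}
(i) For $0<y\leq\log4$, the ratio
\[
 \frac{2(e^{\delta y}-1-\delta y)}{(1-e^{-y/2})^2}
 =\frac{2(e^{\delta y}-1-\delta y)}{y^2}\Bigl(\frac{y}{1-e^{-y/2}}\Bigr)^2
\]
is a product of increasing functions, and it runs from $4\delta^2$ to $8\alpha_\delta$.
For every $y\geq0$, \eqref{series} gives $2(e^{\delta y}-1-\delta y)\leq2\delta^2(e^y-1-y)\leq4\delta^2(e^{y/2}-1)^2$.
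Using the first fact with $y=L$ and the second with $y=-L$, we get
\begin{equation}\label{point}
 2(e^{\delta|L|}-1-\delta|L|)\leq8\alpha_\delta(1-e^{-L/2})^2\qquad\text{on }\{L\leq\log4\}.
\end{equation}
On $\{L>\log4\}$, the left side lies between $2\cdot4^{-\delta}\alpha_\delta e^{\delta L}$ and $2e^{\delta L}$, since $1-(1+y)e^{-y}$ increases for $y\geq0$.
Integrate and use $P_0(1-e^{-L/2})^2\leq h^2$.
Also $8\alpha_\delta\leq8\alpha_1\delta^2<13\delta^2$.

For optimality, take $p_0=(\varepsilon,1-\varepsilon)$ and $p=(\varepsilon/\lambda,1-\varepsilon/\lambda)$ on two points.
As $\varepsilon\to0$,
\[
 \varepsilon^{-1}\bigl(h^2,\ T_\delta,\ \|\delta L\|_{P_0,B}^2\bigr)\to
 \bigl((1-\lambda^{-1/2})^2,\ \lambda^\delta\one\{\lambda>4\},\ 2(\lambda^\delta-1-\delta\log\lambda)\bigr).
\]
The cases $\lambda\downarrow4$, $\lambda=4$, and $\lambda\to\infty$ give the three coefficients in order.

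(ii) If $P_0(p=0)>0$, both sides are infinite, because $H(t)\geq tP_0(p=0)$.
Otherwise $x=p_0/p-1$ has mean zero under $P$.
Then $H(t)=Pf(tx)$ and $D_\delta=P\varphi(x)$, where $f$ and $\varphi$ vanish at $0$ together with their derivatives, and
\[
 f''(x)=\tfrac12(1+x)^{-3/2},\qquad\varphi''(x)=(1+x)^{\delta-1}.
\]
For $x>-1$, the substitution $u=(1+x)t/(1+tx)$ gives Euler's integral
\[
 \int_0^1t^{-\delta}(1-t)^{\delta-1/2}f''(tx)\,dt=\tfrac12\Be(1-\delta,\delta+\tfrac12)(1+x)^{\delta-1}=\varphi''(x)/c_\delta.
\]
Taylor's formula says $\varphi(x)=x^2\int_0^1(1-v)\varphi''(vx)\,dv$ for $x\geq-1$, and likewise for $f$.
By Tonelli's theorem, $\varphi(x)=c_\delta\int_0^1f(tx)t^{-2-\delta}(1-t)^{\delta-1/2}dt$.
Integrate with respect to $P$.

(iii) The second equality is the definition of $D_\delta$.
The first holds with
\[
 R=4P_0\bigl[(\sinh(\delta|L|)-\delta|L|)\one\{L<0\}\bigr]\geq0.
\]
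For $y\geq0$ we have $2(\sinh\delta y-\delta y)\leq2\delta^3(\sinh y-y)\leq\delta^3(e^y-1-y)$, so \eqref{series} gives $R\leq4\delta^3h^2$.

For the last assertions, note that the integrands in (ii) and \eqref{HI} are comparable on $(0,\frac12]$, while both integrals over $[\frac12,1)$ are $\lesssim h^2$.
Thus \eqref{HI} is equivalent to $D_\delta\lesssim h^2$ for $\delta\in[0,1)$.
Let $\delta>0$.
Condition \eqref{HI} implies its version with $\delta=0$, so $K<\infty$, and (iii) gives \eqref{BN}.
By (i), \eqref{BN} and \eqref{NC} are equivalent.
They imply \eqref{KD} by \eqref{kaji}, and then $D_\delta\lesssim h^2$ by (iii).
\end{proof}

\subsection{Convex Models}

The \emph{tail probability condition} requires that, for some $\lambda>1$ and $\theta\in(0,1)$,
\begin{equation}\label{TP}\tag{TP}
 (1-\lambda^{-1/2})^2P_0\Bigl(\frac{p_0}{p}>\lambda\Bigr)\leq\theta\,h(p_0,p)^2.
\end{equation}
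By \eqref{markov}, the condition would be vacuous with $\theta=1$.
For a single pair, it does not even imply $P_0\ll P$.
Define also
\[
 \omega(t)=\sup_{p_0,p\in\cP,\ h>0}\frac{H(t)}{H(1)}\in(0,t],\qquad
 \delta^*=\sup_{0<t<1}\frac{\log\omega(t)}{\log t}-1.
\]

\begin{thm}[Convex models; $\eqref{TP}\Leftrightarrow\eqref{BN}$]\label{thm:convex}
On a convex model $\cP$, the following are equivalent.
\begin{enumerate}[(a)]
\item \eqref{TP} holds.
\item $\omega(\frac12)<\frac12$.
\item \eqref{BN} holds for some $\delta\in(0,1)$.
\item \eqref{KV} holds for some, or equivalently every, $k\geq2$.
\item \eqref{KD} holds.
\end{enumerate}
Moreover, for $\delta\in(0,1)$, \eqref{BN} holds on $\cP$ if and only if $\delta<\delta^*$.
\end{thm}

\begin{rem}
The inequality $\delta<\delta^*$ is strict.
Hence \eqref{NC} of order $\delta<1$ always yields \eqref{BN} of some order larger than $\delta$ on a convex model.
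The differential inequality in Step 1 below is a standard device for Gehring's lemma; see \citet{m1996}.
\end{rem}

\begin{proof}
\emph{Step 1: for $\delta\in[0,1)$, \eqref{HI} holds on $\cP$ if and only if $\delta<\delta^*$.}
Suppose $\delta<\delta^*$, so that $\omega(s)=s^{1+\gamma}$ for some $s\in(0,1)$ and $\gamma>\delta$.
Each $q_u$ belongs to $\cP$, so $H(su)\leq\omega(s)H(u)$.
For $s^{j+1}<t\leq s^j$, iteration gives
\[
 H(t)\leq H(s^j)\leq s^{j(1+\gamma)}h^2\leq(t/s)^{1+\gamma}h^2,
\]
and \eqref{HI} follows.

Conversely, suppose \eqref{HI} holds with multiple $M$, and put $\Phi(s)=\int_0^sH(t)t^{-2-\delta}dt$.
Applied to $(q_s,p)$, the condition reads $s^{1+\delta}\Phi(s)\leq MH(s)$, that is, $\Phi(s)\leq Ms\Phi'(s)$.
So $s^{-1/M}\Phi(s)$ is nondecreasing, and $\Phi(s)\leq Ms^{1/M}h^2$.
For $s\leq\frac12$, integrating over $[s,2s]$ shows $\Phi(2s)\geq H(s)s^{-1-\delta}/8$.
Therefore $\omega(s)\leq8M(2s)^{1/M}s^{1+\delta}$, which is below $s^{1+\delta}$ for small $s$.
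Thus $\delta<\delta^*$.

With Theorem~\ref{thm:pair}, this proves the last assertion and shows that (c) and (e) are each equivalent to $\delta^*>0$.
Clearly (b) implies $\delta^*>0$.

\emph{Step 2: (a)$\Rightarrow$(b).}
Let $m=(1-\lambda^{-1/2})^2/\theta$.
Since $\theta<1$, there is $s\in(0,1/\lambda)$ with $(1-\sqrt s)^2<m$.
Choose $\Lambda$ so large that
\[
 s+1/\Lambda<1/\lambda,\qquad m'\coloneqq m-(1-\sqrt s)^2+(1-\Lambda^{-1/2})^2>1.
\]
Take $p_0,p\in\cP$ and let $E=\{p_0>\Lambda p\}$.
On $E$ we have $sp_0\leq q_s<p_0/\lambda$, and everywhere $|\sqrt{p_0}-\sqrt{q_s}|\leq|\sqrt{p_0}-\sqrt p|$.
Apply \eqref{TP} to the pair $(p_0,q_s)$, and then \eqref{markov} to $(p_0,p)$:
\begin{align*}
 mP_0(E)\leq h(p_0,q_s)^2&\leq(1-\sqrt s)^2P_0(E)+\int_{E^c}(\sqrt{p_0}-\sqrt p)^2\\
 &\leq(1-\sqrt s)^2P_0(E)+h^2-(1-\Lambda^{-1/2})^2P_0(E).
\end{align*}
Hence $\int_E(\sqrt{p_0}-\sqrt p)^2\leq P_0(E)\leq h^2/m'$.
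Now, wherever $p_0+p>0$,
\begin{equation}\label{half}
 (\sqrt{q_{1/2}}-\sqrt p)^2=\frac12\biggl[\frac{\sqrt{p_0}+\sqrt p}{\sqrt{p_0+p}+\sqrt{2p}}\biggr]^2(\sqrt{p_0}-\sqrt p)^2.
\end{equation}
The bracket is at most $1$, and off $E$ it is at most $c=(\sqrt\Lambda+1)/(\sqrt\Lambda+\sqrt2)<1$.
Consequently $\omega(\frac12)\leq\frac12[1-(1-c^2)(1-1/m')]<\frac12$.

\emph{Step 3: (c)$\Rightarrow$(d)$\Rightarrow$(a).}
By \eqref{kaji} with $y=\delta|L|$, (c) gives \eqref{KV} for every $k\geq2$.
If \eqref{KV} holds for one $k$, then $P_0(p_0/p>\lambda)\leq V_k/(\log\lambda)^k\leq h^2/2$ on $\cP$ for large $\lambda$.
\end{proof}

\subsection{Exact Exponent and Multiples}

As $\kappa$ runs over $(0,1)$, $\Be(\kappa,\frac12)$ decreases from $\infty$ to $2$.
So any multiple $C>2$ in \eqref{KD} equals $\Be(\kappa,\frac12)$ for a unique $\kappa$.
We have $\kappa>1/C$, because $\Be(\kappa,\frac12)>\Be(\kappa,1)=1/\kappa$.
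With $\psi=\Gamma'/\Gamma$ and $0\leq\delta<\kappa$, put
\[
 G_\delta=\frac{\Gamma(\kappa-\delta)}{\Gamma(\kappa)\Gamma(1-\delta)},\qquad
 A_\delta=2\delta[(1+\delta)G_\delta-1],\qquad
 W=2[1+\psi(1)-\psi(\kappa)].
\]
Since $G_0=1$ and $\frac{d}{d\delta}\log G_\delta=\psi(1-\delta)-\psi(\kappa-\delta)>0$, we have $A_\delta\geq0$ and $A_\delta/\delta^2\to W$ as $\delta\downarrow0$.

\begin{thm}[Exact self-improvement; $\eqref{KD}\Rightarrow\eqref{BN}$]\label{thm:exact}
Let $\kappa\in(0,1)$ and $C=\Be(\kappa,\frac12)$. Suppose that
\begin{equation}\label{path}
 K(q_t\midd p)\leq C\,h(q_t,p)^2\qquad\text{for all }t\in(0,1],
\end{equation}
as is the case when $p_0$ and $p$ lie in a convex model on which $K\leq Ch^2$.
Then, for $0<\delta<\kappa$, $\lambda\geq4$, and real $k\geq2$,
\begin{enumerate}[(i)]
\item $D_\delta\leq G_\delta K\leq G_\delta Ch^2$,
\item $\|\delta L\|_{P_0,B}^2\leq(A_\delta C+4\delta^3)h^2$,
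\item $V_2\leq WK\leq WCh^2$,
\item $P_0(p_0/p>\lambda)\leq80\lambda^{-\kappa}h^2$ and $V_k\leq87\,\Gamma(k+1)\kappa^{-k}h^2$.
\end{enumerate}
\end{thm}

\begin{rem}
Proposition~\ref{prop:sharp} shows that the range $\delta<\kappa$ and the multiples in (i) and (iii) are optimal.
The multiple in (ii) exceeds the optimal one by at most $4\delta^3$, and the bound on $V_k$ has the right order in $k$.
\end{rem}

We will read \eqref{path} as saying that a rescaled profile is superharmonic for a random walk.
The next lemma exploits this.
Its proof thins a renewal process with decreasing hazard rate, in the spirit of the coupling of \citet{b1980}.

\begin{lem}\label{lem:renewal}
Let $Y>0$ have a positive continuous density $\tau$ on $(0,\infty)$, survival function $\bar F$, and nonincreasing hazard rate $r=\tau/\bar F$.
Let $g:[0,\infty)\to[0,\infty)$ be measurable with $\E g(x+Y)\leq g(x)$ for all $x\geq0$.
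Then $\E[g(Y)\mid Y>y]\leq\E g(Y)$ for all $y>0$.
\end{lem}

\begin{proof}
Let $Y_1,Y_2,\dots$ be copies of $Y$ and $U_1,U_2,\dots$ be uniform on $(0,1)$, all independent.
Put $S_0=0$ and $S_n=Y_1+\dots+Y_n$. Define
\[
 N=\inf\{n\geq1:S_n>y,\ U_n\leq r(S_n)/r(Y_n)\},
\]
and note that $r(S_n)/r(Y_n)\leq1$.
Let $Z=S_N$, with $Z=\infty$ if $N=\infty$.
The measure $\sigma(dx)=\sum_{n\geq0}\Pr(S_n\in dx,\,N>n)$ has no atom in $(0,\infty)$.
Since $S_n\to\infty$ almost surely,
\[
 \Pr(Z>z)=\sum_{n\geq0}\Pr(S_n\leq z<S_{n+1},\,N>n)=\int_{[0,z]}\bar F(z-x)\,\sigma(dx).
\]
Conditioning on the position before the last step, we find that $Z$ has on $(y,\infty)$ the density
\[
 \int_{[0,z)}\tau(z-x)\frac{r(z)}{r(z-x)}\,\sigma(dx)=r(z)\Pr(Z>z).
\]
As $\Pr(Z>y)=1$, it follows that $\Pr(Z>z)=\bar F(z)/\bar F(y)$ for $z\geq y$.
Thus $N<\infty$ almost surely, and $Z$ has the law of $Y$ given $Y>y$.
The sequence $g(S_n)$ is a nonnegative supermartingale for the filtration generated by $(Y_n,U_n)$, and $N\geq1$ is a stopping time.
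Optional stopping gives $\E g(Z)\leq\E g(S_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $g(x)=e^{(1+\kappa)x}H(e^{-x})$, and let $e^{-Y}$ have the $\mathrm{Beta}(\kappa,\frac12)$ law.
The density of $Y$ is $\tau(x)=C^{-1}e^{-\kappa x}(1-e^{-x})^{-1/2}$, which is log-convex.
Hence $1/r(x)=\int_0^\infty\tau(x+z)/\tau(x)\,dz$ is nondecreasing.
Also $r\geq\kappa$, because $\tau(x+z)/\tau(x)\leq e^{-\kappa z}$.

Apply Theorem~\ref{thm:pair}(ii) with $\delta=0$ to the pair $(q_t,p)$, where $t=e^{-x}$:
\[
 \frac{K(q_t\midd p)}{t^{1+\kappa}}=\int_0^1\frac{H(tu)}{(tu)^{1+\kappa}}u^{\kappa-1}(1-u)^{-1/2}du=C\,\E g(x+Y).
\]
So \eqref{path} says exactly that $\E g(x+Y)\leq g(x)$, and Lemma~\ref{lem:renewal} applies.
At $x=0$ we get $K=C\,\E g(Y)$ and $g(0)=h^2$.

(i) Let $\ell(y)=(e^y-1)^\delta$.
Theorem~\ref{thm:pair}(ii) reads $D_\delta=c_\delta C\,\E[g(Y)\ell(Y)]$.
Since $\ell(Y)=\int_0^\infty\ell'(y)\one\{Y>y\}dy$ with $\ell'>0$, the lemma gives $\E[g(Y)\ell(Y)]\leq\E g(Y)\,\E\ell(Y)$.
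Therefore
\[
 D_\delta\leq c_\delta\frac{\Be(\kappa-\delta,\delta+\frac12)}{\Be(\kappa,\frac12)}K=G_\delta K.
\]

(ii), (iii) By (i) and Theorem~\ref{thm:pair}(iii), $2P_0(e^{\delta L}-1-\delta L)\leq A_\delta K$, and (ii) follows.
For (iii), divide by $\delta^2$, let $\delta\downarrow0$, and use Fatou's lemma.

(iv) Since $H(t)/t$ is nondecreasing, $g(x+z)\leq e^{\kappa z}g(x)$ for $x,z\geq0$.
In particular $g\leq eh^2$ on $[0,1/\kappa]$.
Given $Y>y$, the event $Y\leq y+1/\kappa$ has probability at least $1-e^{-1}$, and on it $g(Y)\geq e^{-1}g(y+1/\kappa)$.
By the lemma, $g(y+1/\kappa)\leq\frac{e^2}{e-1}h^2$ for all $y>0$.
Thus $H(t)\leq5t^{1+\kappa}h^2$ on $(0,1]$.

Take $t=4/\lambda$.
On $\{p_0>\lambda p\}$ we have $q_t\geq tp_0>4p$, so \eqref{markov} gives
\[
 tP_0(p_0/p>\lambda)\leq Q_t(q_t/p>4)\leq4H(t)\leq20t^{1+\kappa}h^2.
\]
This proves the tail bound, and with it
\[
 P_0(L^k\one\{L>\log4\})\leq80h^2\int_0^\infty ky^{k-1}e^{-\kappa y}dy=80\,\Gamma(k+1)\kappa^{-k}h^2.
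\]
By \eqref{kaji} and \eqref{point} with $\delta=1$, the event $\{L\leq\log4\}$ contributes at most $4\alpha_1\Gamma(k+1)h^2$ to $V_k$, and $4\alpha_1<7$.
\end{proof}

\section{Comparison}\label{sec:comp}

\subsection{Earlier Conditions}

\citet[Section 4]{k2026} showed that the conditions of \citet{bm1998}, \citet{ws1995}, and \citet{kmp2023} each imply \eqref{NC}.
All of them therefore imply \eqref{TP}, since Step 3 in the proof of Theorem~\ref{thm:convex} does not use convexity.
In the other direction, any proof of \eqref{KD} on a convex model now yields the stronger bounds without further calculation.

\begin{exa}[Subgaussian mixtures]
Fix $\rho\in(0,1)$.
Let $\cP$ consist of the mixtures $\pi*N(0,I_d)$ with $\pi(\|z\|>t)\leq e^{-t^2/(2\rho^2)}$ for all $t\geq0$.
\citet[Theorem 4]{jpw2023} proved that $K\leq Ch^2$ on $\cP$ with $C=1660056\max\{(1-\rho)^{-3},8d^3\}$.
The model is convex.
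Hence Theorem~\ref{thm:exact} gives \eqref{BN} with $\delta=1/C$, and $V_k\leq87\,\Gamma(k+1)C^kh^2$ for all $k\geq2$.
\end{exa}

\subsection{The Role of Convexity}

The hypotheses of Theorem~\ref{thm:convex} cannot be dropped.
We need $\theta<1$, since $\theta=1$ is allowed by every model.
We also need both convexity and uniformity in $p_0$.

\begin{exa}[$\eqref{KD}\nRightarrow\eqref{KV}$ in general]
On $(0,1)$, let $p_0=1$ and $p(x)\propto\exp(-x^{-1/2})$.
Both $K(p_0\midd p)$ and $K(p\midd p_0)$ are finite, but $V_2(p_0\midd p)=\infty$.
So \eqref{KD} holds on the nonconvex model $\{p_0,p\}$, and \eqref{KV} fails.

Passing to the convex hull while keeping the first argument fixed does not help, because $K(p_0\midd q_t)\lesssim h(p_0,q_t)^2$ uniformly in $t$.
For $t\geq\frac12$, this follows from \eqref{kaji} and $p_0/q_t\leq2$.
For $t\leq\frac12$, it follows from $K(p_0\midd q_t)\leq K(p_0\midd p)$ and $h(p_0,q_t)\geq h(p_0,q_{1/2})>0$.
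\end{exa}

\subsection{Extremal Models}

\begin{prop}[Sharpness of Theorem~\ref{thm:exact}]\label{prop:sharp}
Let $\kappa\in(0,1)$ and $C=\Be(\kappa,\frac12)$.
For each small $a>0$, there is a convex model on which $K\leq Ch^2$ and which contains a pair with $\|\kappa L\|_{P_0,B}=\infty$.
As $a\to0$, these pairs satisfy $D_\delta/h^2\to G_\delta C$ for $0\leq\delta<\kappa$, and
\[
 \liminf\frac{\|\delta L\|_{P_0,B}^2}{h^2}\geq A_\delta C,\qquad
 \liminf\frac{V_2}{h^2}\geq WC,\qquad
 \liminf\frac{V_k}{h^2}\geq\frac{(1-\kappa)\Gamma(k+1)}{\kappa^k}
\]
for $0<\delta<\kappa$ and $k\geq2$.
\end{prop}

\begin{proof}
Let $b=\kappa a/(1-\kappa)$, with $a$ so small that $b\leq(1-\kappa)/2$.
Let $\nu$ be the finite measure with density $x^{-2-\kappa}$ on $(a,\infty)$ and an atom of mass $w=a^{-\kappa}/(\kappa b)$ at $-b$.
Then $\int x\,d\nu=0$ and $wb^2=a^{1-\kappa}/(1-\kappa)$.
Write $|\nu|$ for its total mass.
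The model consists of the densities $q_u(x)=1+ux$, $u\in[0,1]$, with respect to $\nu/|\nu|$.

For $v=|u-s|>0$, we have $|\nu|\,h(q_u,q_s)^2/v^{1+\kappa}=\Psi_++\Psi_-$, where
\[
 \Psi_+=v^{1-\kappa}\int_a^\infty\frac{x^{-\kappa}\,dx}{(\sqrt{1+ux}+\sqrt{1+sx})^2},\qquad
 \Psi_-=\frac{(va)^{1-\kappa}/(1-\kappa)}{(\sqrt{1-ub}+\sqrt{1-sb})^2}.
\]
We claim that $\Psi_++\Psi_-$ does not decrease as $u$ moves away from $s$.
If $u=s-v$, then $\Psi_+$ clearly increases in $v$, and
\[
 \frac{d}{dv}\log\Psi_-\geq\frac{1-\kappa}{v}-\frac{b}{2(1-b)}\geq0.
\]
If $u=s+v$, substitute $y=vx$ to get
\[
 \Psi_+=\int_{va}^\infty\frac{y^{-\kappa}\,dy}{(\sqrt{1+y+sy/v}+\sqrt{1+sy/v})^2}.
\]
Let $\xi=\int_0^{va}y^{-\kappa}dy=(va)^{1-\kappa}/(1-\kappa)$.
The integrand of $\Psi_+$ is nondecreasing in $v$ and at most $y^{-\kappa}/4$, so $\Psi_++\xi/4$ is nondecreasing.
So is
\[
 \Psi_--\xi/4=\xi\bigl[(\sqrt{1-ub}+\sqrt{1-sb})^{-2}-\tfrac14\bigr],
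\]
being a product of nonnegative nondecreasing factors.
This proves the claim.
It says that the profile of every pair in the model satisfies $H(t)\leq t^{1+\kappa}H(1)$.
Theorem~\ref{thm:pair}(ii) then gives $K\leq Ch^2$ on the model.

Now take $p=1$ and $p_0=1+x$.
Since $\int(1+x)^{1+\kappa}d\nu=\infty$, we have $\|\kappa L\|_{P_0,B}=\infty$.
The formulas above with $s=0$ show that, for each $t\in(0,1]$ and as $a\to0$,
\[
 \frac{|\nu|H(t)}{t^{1+\kappa}}\to J\coloneqq\int_0^\infty\frac{y^{-\kappa}\,dy}{(\sqrt{1+y}+1)^2}\leq\frac1{1-\kappa}+\frac1\kappa=\frac1{\kappa(1-\kappa)}.
\]
Hence $H(t)/h^2\to t^{1+\kappa}$.
By Theorem~\ref{thm:pair}(ii) and dominated convergence, $D_\delta/h^2\to c_\delta\Be(\kappa-\delta,\delta+\frac12)=G_\delta C$.
By Theorem~\ref{thm:pair}(iii), $2P_0(e^{\delta L}-1-\delta L)/h^2\to A_\delta C$, which gives the claim on the Bernstein ``norm''.

The atom contributes $O(wb^2)\to0$ to $|\nu|P_0(e^{\delta L}-1-\delta L)$, so the last limit means
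\[
 \int_0^\infty2(1+x)\bigl[(1+x)^\delta-1-\delta\log(1+x)\bigr]x^{-2-\kappa}dx=A_\delta CJ.
\]
Put $I_k=\int_0^\infty(1+x)[\log(1+x)]^kx^{-2-\kappa}dx$, so that $\liminf V_k/h^2\geq I_k/J$.
Dividing the display by $\delta^2$ and letting $\delta\downarrow0$ gives $I_2=WCJ$ by dominated convergence.
Finally, replacing $x^{-2-\kappa}$ by $(1+x)^{-2-\kappa}$ gives $I_k\geq\Gamma(k+1)\kappa^{-k-1}$.
\end{proof}

\section{Application to Maximum Likelihood Estimation}\label{sec:mle}

\citet[Theorem 8]{k2026} treats the sieve maximum likelihood estimator under a sufficient condition on the second logarithmic tail moment of an approximating density.
For sieves inside a convex model, \eqref{TP} turns out to be both sufficient and necessary for a bound in terms of the Hellinger approximation error.

Let $X_1,\dots,X_n$ be independent draws from $P_0$, and write $\mathcal L_n(p)=\prod_{i=1}^n(p/p_0)(X_i)$.

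\begin{defn}[Bracketing number]
$N_{[]}(u,\cP_n,h)$ is the least number of pairs of nonnegative functions $f_1\leq f_2$ with $h(f_1,f_2)\leq u$ such that each $p\in\cP_n$ lies between the members of some pair.
\end{defn}

We use Theorem 1 of \citet{ws1995}.
It provides universal constants $b_1,\dots,b_4>0$ such that, whenever $\varepsilon>0$ satisfies
\begin{equation}\label{entropy}
 \int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\sqrt{\log N_{[]}(u/b_3,\cP_n,h)}\,du\leq b_4\sqrt n\,\varepsilon^2,
\end{equation}
the event $\sup\{\mathcal L_n(p):p\in\cP_n,\ h(p_0,p)\geq\varepsilon\}\geq e^{-b_1n\varepsilon^2}$ has outer probability at most $4e^{-b_2n\varepsilon^2}$.

\begin{thm}[Oracle inequality for sieve MLE]\label{thm:mle}
Let $\cP$ be a convex model.
\begin{enumerate}[(i)]
\item If \eqref{TP} holds on $\cP$, there are $\delta,c,M>0$, depending only on $\cP$, with the following property.
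Let $p_0\in\cP$ and $p_n\in\cP_n\subset\cP$, and let $\varepsilon>0$ satisfy \eqref{entropy} and $\varepsilon\geq Mh(p_0,p_n)$.
Then any estimator $\hat p\in\cP_n$ with $\mathcal L_n(\hat p)\geq e^{-cn\varepsilon^2}\mathcal L_n(p_n)$ satisfies
\[
 h(p_0,\hat p)^2+K(p_0\midd\hat p)+\Bigl\|\delta\log\frac{p_0}{\hat p}\Bigr\|_{P_0,B}^2\leq M\varepsilon^2
\]
outside an event of outer probability at most $5e^{-cn\varepsilon^2}$.
\item If \eqref{TP} fails on $\cP$, then for every $M>0$ there are $p_0,p,q\in\cP$ and $n$ such that, with probability at least $0.99$, the maximum likelihood estimator over $\{p,q\}$ satisfies
\[
 h(p_0,\hat p)^2>M\bigl[h(p_0,p)^2+n^{-1}\bigr].
\]
\end{enumerate}
\end{thm}

\begin{rem}
A two-point sieve satisfies \eqref{entropy} once $n\varepsilon^2$ exceeds a constant, so the conclusions of (i) and (ii) exclude each other.
Thus a Hellinger oracle inequality that holds with probability $\frac12$ for all two-point sieves implies the exponential bound (i) for all sieves.
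\end{rem}

\begin{proof}
(i) By Theorems~\ref{thm:pair} and~\ref{thm:convex}, there are $\delta\in(0,1)$ and $M_0$ such that $h^2+K+\|\delta L\|_{P_0,B}^2+D_\delta\leq M_0h^2$ on $\cP$.
Markov's inequality for $\mathcal L_n(p_n)^{-\delta}$ gives
\[
 \Pr\bigl(\mathcal L_n(p_n)<e^{-b_1n\varepsilon^2/2}\bigr)\leq e^{-\delta b_1n\varepsilon^2/2}\bigl[1+2D_\delta(p_0\midd p_n)\bigr]^n\leq e^{-\delta b_1n\varepsilon^2/4},
\]
provided that $M^2\geq8M_0/(\delta b_1)$.
Take also $M\geq M_0$ and $c=\min\{b_2,\delta b_1/4\}$.
Outside the displayed event, $\mathcal L_n(\hat p)\geq e^{-b_1n\varepsilon^2}$.
Outside the event of Wong and Shen, this forces $h(p_0,\hat p)<\varepsilon$, and the claim follows.

(ii) Let $\lambda\geq4$.
As \eqref{TP} fails, there are $p',p\in\cP$ with $P'(p'/p>\lambda^2)>h(p',p)^2/2$. Put
\[
 \gamma=\frac{h(p',p)^2}{\lambda}\in\Bigl(0,\frac2\lambda\Bigr],\qquad
 p_0=\Bigl(1-\frac1\lambda\Bigr)p+\frac{p'}\lambda,\qquad n=\Bigl\lceil\frac{10}\gamma\Bigr\rceil.
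\]
Then $h(p_0,p)^2\leq\gamma$ and $10\leq n\gamma\leq11$.
The set $E=\{p_0>\lambda p\}$ contains $\{p'>\lambda^2p\}$, so $P_0(E)>\gamma/2$.
By \eqref{markov}, $P(E)\leq P_0(E)/\lambda\leq4\gamma/\lambda$.
The event $\Omega$ that some $X_i$ falls in $E$ thus has probability at least $1-e^{-5}$, while $\E[\mathcal L_n(p)\one_\Omega]\leq nP(E)\leq44/\lambda$.
Hence
\begin{equation}\label{bad}
 \Pr\bigl(\mathcal L_n(p)\geq\lambda^{-1/2}\bigr)\leq e^{-5}+44\lambda^{-1/2}.
\end{equation}

To construct $q$, fix two elements of $\cP$ at distance $2d>0$, independently of $\lambda$.
One of them, say $p''$, has $h(p_0,p'')\geq d$.
The bracket in \eqref{half} is at least $1/(1+\sqrt2)$, so $h(p_0,\frac{p_0+p''}2)^2\geq d^2/12$.
For large $\lambda$ this exceeds $2M\gamma$.
By continuity, some $q$ on the segment from $p_0$ to $\frac{p_0+p''}2$ has $h(p_0,q)^2=2M\gamma$.
Since $p_0\leq2q$,
\[
 P_0\frac{p_0}q=1+\int\frac{(p_0-q)^2}{q}\leq1+(1+\sqrt2)^2h(p_0,q)^2\leq1+12M\gamma.
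\]
By Markov's inequality, $\Pr(\mathcal L_n(q)\leq\lambda^{-1/2})\leq e^{132M}\lambda^{-1/2}$.
Combine this with \eqref{bad} and $e^{-5}<0.01$.
For large $\lambda$, we obtain $\mathcal L_n(q)>\mathcal L_n(p)$, and hence $\hat p=q$, with probability at least $0.99$.
Finally, $2M\gamma>M(\gamma+\gamma/10)\geq M[h(p_0,p)^2+n^{-1}]$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For arbitrary pairs, Theorem~\ref{thm:pair} gives the optimal form of Kaji's inequality and expresses Hellinger dominance through Hellinger distances along the mixture path.
On convex models, Theorem~\ref{thm:convex} collapses the hierarchy of conditions to
\[
 \eqref{TP}\iff\eqref{KD}\iff\eqref{KV}\iff\eqref{BN}\text{ for some }\delta,
\]
and Theorem~\ref{thm:mle} adds the oracle inequality for sieve maximum likelihood to this list.
Theorem~\ref{thm:exact} and Proposition~\ref{prop:sharp} identify the critical Bernstein order for a Kullback--Leibler multiple $C$ as the root of $\Be(\kappa,\frac12)=C$.
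They also give the best multiples for $D_\delta$ and $V_2$.
For the Bernstein ``norm'' itself, the best multiple is determined only up to the additive term $4\delta^3$.

\end{document}
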